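\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\PR{\mathds{P}}
\newcommand\EXP{\mathds{E}}
\newcommand\IND{\mathds{1}}
\newcommand\F{\mathfrak{F}}
\newcommand\EXPLORE{\pi_{\mathrm{expl}}}

\title{A running-average based convergence proof for recurrent Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent Q-learning (RQL) applies the Q-learning update to an agent state that need not be Markov. Seyedsalehi, Akbarzadeh, Sinha, and Mahajan showed that its tabular version nevertheless converges almost surely. In this paper, a short proof of their theorem is given under the same assumptions. Multiplying the update by the visit count makes it telescope, so the error is at most a vanishing term plus the discount factor $\gamma$ times an average of past errors. This one inequality shows that the limit superior $L$ of the error is finite and that $L\le\gamma L$. The only probabilistic input is the strong law of large numbers for finite Markov chains. The accompanying bounds on the quality of the limit are recovered, with the same constants, from a second telescoping sum.
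\end{abstract}

\section{Introduction}

An agent in a partially observable Markov decision process (POMDP) cannot compute its belief state unless it knows the model. A common substitute is a recursively updated \emph{agent state}, such as the hidden state of a recurrent neural network. Running Q-learning on this state gives recurrent Q-learning (RQL). The agent state is generally not a controlled Markov process, so the classical convergence theorem for Q-learning does not cover RQL.

The main theorem of Seyedsalehi, Akbarzadeh, Sinha, and Mahajan \cite[Theorem 2]{SASM23} states that tabular RQL with inverse visit-count learning rates converges almost surely, without any stationarity assumption on the initial state. The limit is the optimal Q-function of an MDP obtained by averaging out the hidden state. In this paper, we show that the theorem follows by summing the update and taking a limit superior.

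\paragraph{Review of earlier convergence proofs}
Q-learning for POMDPs was analyzed in \cite{SJJ94} with the current observation as the state, and in \cite{KY23} with a finite window. The proof in \cite{SASM23} builds on \cite{KY23,JJS94}. It splits the error into two auxiliary processes, one of which vanishes by the law of large numbers. The other is compared with a threshold $C\epsilon$, and three claims are established: it decreases while above the threshold, it cannot stay above forever, and it remains below after crossing. The second claim invokes a stochastic approximation lemma of Jaakkola, Jordan, and Singh \cite{JJS94}.

The work closest to ours, and the simplest earlier proof we know, is that of Kara and Y\"uksel \cite[Theorem 2.1]{KY24}, which covers general ergodic data. It uses three auxiliary processes and the same three claims. It replaces the cited lemma by a comparison sequence and a repeated shrinking of bounds.

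More general learning rates are handled with heavier tools. These include the ODE method \cite{CSBD24,VBB26}, stochastic approximation along periodic Markov chains \cite{SGM24}, and, for policy evaluation with linear function approximation, a decomposition of iterate-dependent noise through a Poisson equation \cite{Kar26}.

Each ingredient of our argument has a precedent. Reducing convergence to a process whose target is frozen at the fixed point is the method of Szepesv\'ari and Littman \cite{SL99}. The noise component is written as an empirical average in \cite{KY23,SASM23,KY24}. Qu and Wierman \cite{QW20} bound the error by a weighted sum of past errors in their finite-time analysis for MDPs. The step $L\le\gamma L$ is a familiar device for contractions, and condenses the shrinking bounds of Tsitsiklis \cite{Tsi94}. Our observation is that the averaging identity can be applied to the \emph{whole} error, after which the rest of the machinery is unnecessary.

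\paragraph{Contributions}
First, we derive the convergence theorem from a single inequality, which also gives boundedness of the iterates. The proof has no auxiliary recursion, threshold, or comparison sequence, and uses no stochastic approximation theorem. Second, we prove the approximation bounds \cite[Theorems 1 and 3]{SASM23} directly, without the finite-horizon truncation, backward inductions, and passage to the limit used there. Third, we clarify the statement about greedy policies. They converge when the limiting maximizers are unique, and an example shows that a fixed tie-breaking rule cannot replace uniqueness. The performance guarantee holds in either case.

\section{Background}

\paragraph{Partially observable Markov decision processes (POMDPs)}
We keep the notation of \cite{SASM23}. The state, observation, and action at time $t$ are $S_t\in\mathcal S$, $Y_t\in\mathcal Y$, and $A_t\in\mathcal A$, where $\mathcal A$ is finite. Given the past, $S_{t+1}$ is drawn from $P(\cdot\mid S_t,A_t)$ and then $Y_{t+1}$ from $O(\cdot\mid S_{t+1},A_t)$. The reward is $R_t=r(S_t,A_t)$ with $r$ bounded, and the discount factor is $\gamma\in[0,1)$. A policy $\pi$ chooses $A_t$ from the history $H_t=(Y_1,A_1,\dots,Y_t)$, possibly at random. Set
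\[
 V^\pi_t(h_t)=\EXP^\pi\Bigl[\sum_{\tau\ge t}\gamma^{\tau-t}R_\tau\Bigm|h_t\Bigr],\qquad
 V^\star_t=\sup_\pi V^\pi_t,\qquad
 Q^\star_t(h_t,a_t)=\EXP\bigl[R_t+\gamma V^\star_{t+1}(H_{t+1})\bigm|h_t,a_t\bigr].
\]
By Bayes' rule, the law of $(S_t,Y_{t+1})$ given $(H_t,A_t)$ is the same for all policies, so we omit $\pi$ from such one-step expectations. Throughout, $\|\cdot\|$ is the sup-norm.

\paragraph{Recurrent Q-learning}
The agent state evolves in $\mathcal Z$ by a fixed rule $Z_{t+1}=f(Z_t,Y_{t+1},A_t)$, and is therefore a function $\sigma_t(H_t)$ of the history. During learning, $A_t$ is drawn from an exploration policy $\EXPLORE(\cdot\mid Z_t)$. Starting from any $\widehat Q_1$, RQL computes
\begin{equation}\label{eq:update}
 \widehat Q_{t+1}(z,a)=\widehat Q_t(z,a)+\alpha_t(z,a)\bigl[R_t+\gamma\hat V_t(Z_{t+1})-\widehat Q_t(z,a)\bigr],
\end{equation}
where $\hat V_t(z)=\max_a\widehat Q_t(z,a)$. We write $\hat\pi_t$ for a greedy policy of $\widehat Q_t$.

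\paragraph{Strong law of large numbers for Markov chains}
The following fact is classical. For irreducible chains, it is the ergodic theorem \cite[Theorem 1.10.2]{Nor97} applied to pairs of consecutive states. A proof is included in Appendix~\ref{app:slln}.

\begin{proposition}\label{prop:slln}
Let $\{U_t\}_{t\ge1}$ be a time-homogeneous Markov chain on a finite set with a unique stationary distribution $\mu$. For every initial distribution and every real function $g$,
\[
 \frac1t\sum_{k=1}^t g(U_k,U_{k+1})\longrightarrow\EXP_\mu[g(U_1,U_2)]\quad\text{a.s.},
\]
where $\EXP_\mu$ refers to the chain started from $\mu$.
\end{proposition}

\paragraph{Approximate information state (AIS)}
This notion is needed only in Sec.~\ref{sec:approx}. A class $\F$ of measurable functions on $\mathcal Z$ defines the integral probability metric $d_\F(\mu,\nu)=\sup_{v\in\F}|\int v\,d\mu-\int v\,d\nu|$ \cite{Mul97} and the functional $\rho_\F(v)=\inf\{c>0:v/c\in\F\}$. Rescaling $v$ shows that, when both are finite,
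\begin{equation}\label{eq:ipm}
 \Bigl|\int v\,d\mu-\int v\,d\nu\Bigr|\le\rho_\F(v)\,d_\F(\mu,\nu).
\end{equation}

\begin{definition}[\cite{SSSM22,SASM23}]\label{def:ais}
Maps $\sigma_t$ from histories to a measurable space $\mathcal Z$, a transition kernel $\tilde P$, and a bounded reward $\tilde r$ form an $(\varepsilon_t,\delta_t)_{t\ge1}$ \emph{AIS-generator} if, with $Z_t=\sigma_t(H_t)$, for all $t$, $h_t$, and $a_t$,
\begin{align*}
 \bigl|\EXP[R_t\mid h_t,a_t]-\tilde r(\sigma_t(h_t),a_t)\bigr|&\le\varepsilon_t,\\
 d_\F\bigl(\PR(Z_{t+1}\in\cdot\mid h_t,a_t),\,\tilde P(\cdot\mid\sigma_t(h_t),a_t)\bigr)&\le\delta_t.
\end{align*}
\end{definition}

For such a generator, $\tilde Q^\star$ denotes the unique bounded solution of
\begin{equation}\label{eq:adp}
 \tilde Q^\star(z,a)=\tilde r(z,a)+\gamma\int\tilde V^\star(z')\,\tilde P(dz'\mid z,a),
 \qquad \tilde V^\star(z)=\max_a\tilde Q^\star(z,a).
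\end{equation}

\section{Theoretical results}

We prove convergence in Sec.~\ref{sec:convergence} and bound the sub-optimality of the limit in Sec.~\ref{sec:approx}. The two proofs are independent of each other.

\subsection{Proving the convergence of RQL}\label{sec:convergence}

\begin{lemma}\label{lem:markov}
Under $\EXPLORE$, both $X_t=(S_t,Y_t,Z_t,A_t)$ and $U_t=(S_t,Z_t,A_t)$ are time-homogeneous Markov chains. The stationary distributions of $\{U_t\}$ are exactly the marginals of those of $\{X_t\}$.
\end{lemma}
\begin{proof}
The rules $P,O,f,\EXPLORE$ that generate $X_{t+1}$ use the past only through $U_t$. So both processes are Markov, and a stationary law of $\{X_t\}$ has a stationary marginal. Conversely, if $U_1$ and $U_2$ both have law $\nu$, then $X_2$ and $X_3$ have a common law, which is stationary and has marginal $\nu$.
\end{proof}

We pass to $\{U_t\}$ only so that $\mathcal Y$ need not be finite. Let
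\[
 \mathcal T_t(z,a)=\{1\le k\le t:(Z_k,A_k)=(z,a)\}
\]
be the set of visits to $(z,a)$ up to time $t$. The assumptions are those of \cite{SASM23}.
\begin{enumerate}[leftmargin=3em,itemsep=0pt]
 \item[\textbf{(A1)}] The sets $\mathcal S$, $\mathcal A$, and $\mathcal Z$ are finite.
 \item[\textbf{(A2)}] The chain $\{X_t\}$ has exactly one stationary distribution $\xi$, and $\xi$ is positive everywhere.
 \item[\textbf{(A3)}] $\alpha_t(z,a)=\IND_{\{Z_t=z,A_t=a\}}/n_t(z,a)$, where $n_t(z,a)=n_0(z,a)+|\mathcal T_t(z,a)|$ and $n_0(z,a)\ge1$.\footnote{In \cite{SASM23}, $n_0(z,a)$ is $1$ plus the indicator of a visit at time $0$. Its value plays no role in the proof.}
\end{enumerate}

Marginals and conditionals of $\xi$ are also written $\xi$. Define
\begin{align*}
 r_\xi(z,a)&=\sum_s\xi(s\mid z,a)\,r(s,a),\\
 P_\xi(z'\mid z,a)&=\sum_{s,s',y'}\xi(s\mid z,a)\,P(s'\mid s,a)\,O(y'\mid s',a)\,\IND_{\{z'=f(z,y',a)\}}.
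\end{align*}
For the chain started from $\xi$, these are the mean of $R_1$ and the law of $Z_2$ given $(Z_1,A_1)=(z,a)$. By the contraction principle, there is a unique $Q^\star_\xi$ satisfying\footnote{The corresponding display in \cite{SASM23} has a misprint, $z$ for $z'$, inside the maximum. The proof there uses~\eqref{eq:fixed}.}
\begin{equation}\label{eq:fixed}
 Q^\star_\xi(z,a)=r_\xi(z,a)+\gamma\sum_{z'}P_\xi(z'\mid z,a)V^\star_\xi(z'),
 \qquad V^\star_\xi(z)=\max_aQ^\star_\xi(z,a).
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 2]{SASM23}}]\label{thm:convergence}
Assume \textup{\textbf{(A1)}--\textbf{(A3)}}. For every initial distribution and every $\widehat Q_1$, almost surely $\widehat Q_t\to Q^\star_\xi$, and $\hat\pi_t$ is greedy for $Q^\star_\xi$ for all large $t$. In particular, if $Q^\star_\xi$ has a unique greedy policy $\pi^\star_\xi$, then $\hat\pi_t\to\pi^\star_\xi$ almost surely.
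\end{theorem}

\begin{proof}
Put $\Delta_t=\widehat Q_t-Q^\star_\xi$ and $D_k=R_k+\gamma V^\star_\xi(Z_{k+1})-Q^\star_\xi(Z_k,A_k)$. Fix $(z,a)$ and drop it from $n_t$ and $\mathcal T_t$.

\emph{Step 1: sum the updates.} If $(z,a)$ is visited at time $k$, then $n_k=n_{k-1}+1$, and multiplying \eqref{eq:update} by $n_k$ gives
\[
 n_k\Delta_{k+1}(z,a)-n_{k-1}\Delta_k(z,a)=D_k+\gamma\bigl[\hat V_k(Z_{k+1})-V^\star_\xi(Z_{k+1})\bigr].
\]
At all other times the left side is zero. Summing over $1\le k\le t$ and using $\|\hat V_k-V^\star_\xi\|\le\|\Delta_k\|$, we get, for all $t\ge0$,
\begin{equation}\label{eq:key}
 |\Delta_{t+1}(z,a)|\le e_t(z,a)+\frac{\gamma}{n_t}\sum_{k\in\mathcal T_t}\|\Delta_k\|,
 \quad\text{where}\quad
 e_t(z,a)=\frac1{n_t}\Bigl|n_0\Delta_1(z,a)+\sum_{k\in\mathcal T_t}D_k\Bigr|.
\end{equation}

\emph{Step 2: apply the strong law.} Both $D_k$ and the indicator of a visit at time $k$ are fixed functions of $(U_k,U_{k+1})$. By Lemma~\ref{lem:markov} and Proposition~\ref{prop:slln}, almost surely $n_t/t\to\xi(z,a)>0$ and
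\[
 \frac1t\sum_{k\in\mathcal T_t}D_k\longrightarrow
 \xi(z,a)\Bigl[r_\xi(z,a)+\gamma\sum_{z'}P_\xi(z'\mid z,a)V^\star_\xi(z')-Q^\star_\xi(z,a)\Bigr],
\]
which is zero by \eqref{eq:fixed}. Hence, almost surely, $n_t\to\infty$ and $e_t\to0$ for each of the finitely many pairs $(z,a)$. Fix such a sample path.

\emph{Step 3: take the limit superior.} Let $M=(1-\gamma)^{-1}\sup_{t\ge0}\|e_t\|<\infty$. Since $|\mathcal T_t|\le n_t$, induction on $t\ge0$ in \eqref{eq:key} gives $\|\Delta_{t+1}\|\le(1-\gamma)M+\gamma M=M$. So $L=\limsup_t\|\Delta_t\|$ is finite. For any $m$, separating the terms with $k\le m$ in \eqref{eq:key} gives
\[
 |\Delta_{t+1}(z,a)|\le e_t(z,a)+\frac{mM}{n_t}+\gamma\sup_{k>m}\|\Delta_k\|.
\]
Maximize over $(z,a)$, let $t\to\infty$, and then let $m\to\infty$. This yields $L\le\gamma L$, so $L=0$.

Finally, if $Q^\star_\xi(z,a)<V^\star_\xi(z)$, then $\widehat Q_t(z,a)<\hat V_t(z)$ for all large $t$, and so $\hat\pi_t(z)\ne a$.
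\end{proof}

\begin{remark}\label{rem:general}
Step 2 does not require aperiodicity, and it uses positivity only of the marginal $\xi(z,a)$. Steps 1 and 3 are deterministic and do not require bounded rewards. Suppose only that each pair $(z,a)$ is visited infinitely often, and that the average reward and the next-state frequencies over its visits converge. With these limits in place of $r_\xi$ and $P_\xi$, equation \eqref{eq:fixed} again gives $e_t\to0$. Thus the same argument proves the more general theorem of Kara and Y\"uksel \cite[Theorem 2.1]{KY24}.
\end{remark}

\begin{remark}\label{rem:ties}
The statement $\hat\pi_t\to\pi^\star_\xi$ in \cite{SASM23} refers to a footnote that makes the arg-max unique by a deterministic tie-breaking rule. When the maximizers of $Q^\star_\xi$ are unique, this statement is part of Theorem~\ref{thm:convergence}. When they are not, it can fail for every such rule.

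Let $\mathcal S,\mathcal Y,\mathcal Z$ be singletons and $\mathcal A=\{0,1\}$. Take $r=0$, $\gamma=0$, uniform exploration, and $\widehat Q_1(a)=-1/n_0(a)$. Then \textbf{(A1)} and \textbf{(A2)} hold, and \textbf{(A3)} gives $\widehat Q_{t+1}(a)=-1/n_t(a)$. Whenever the two counts differ, the only greedy action is the one with the larger count. Their difference is a simple symmetric random walk, which almost surely takes both signs infinitely often. So $\hat\pi_t$ does not converge.
\end{remark}

\subsection{Bounding the approximation error of the limit}\label{sec:approx}

The next result does not need $\mathcal Z$ to be finite. Its proof uses the standard telescoping identity behind potential-based reward shaping \cite{NHR99} and the performance difference lemma \cite{KL02}.

\begin{theorem}[{\cite[Theorems 1 and 3]{SASM23}}]\label{thm:bound}
Consider an $(\varepsilon_t,\delta_t)_{t\ge1}$ AIS-generator with $\rho_\F(\tilde V^\star)<\infty$. Let $\tilde\pi$ be any policy that chooses a maximizer of $\tilde Q^\star(\sigma_t(H_t),\cdot)$ at every time $t$, and put
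\[
 b_t=\varepsilon_t+\gamma\delta_t\rho_\F(\tilde V^\star),
 \qquad \eta_t=\sum_{\tau\ge t}\gamma^{\tau-t}b_\tau.
\]
For all $t$, $h_t$, and $a_t$, the following hold with $z_t=\sigma_t(h_t)$.
\begin{itemize}[leftmargin=1.5em]
 \item \textbf{Value approximation:} $|Q^\star_t(h_t,a_t)-\tilde Q^\star(z_t,a_t)|\le\eta_t$ and $|V^\star_t(h_t)-\tilde V^\star(z_t)|\le\eta_t$.
 \item \textbf{Policy approximation:} $0\le V^\star_t(h_t)-V^{\tilde\pi}_t(h_t)\le2\eta_t$.
\end{itemize}
\end{theorem}

\begin{proof}
Definition~\ref{def:ais}, \eqref{eq:ipm}, and \eqref{eq:adp} give
\begin{equation}\label{eq:residual}
 \bigl|\EXP[R_\tau+\gamma\tilde V^\star(Z_{\tau+1})\mid H_\tau,A_\tau]-\tilde Q^\star(Z_\tau,A_\tau)\bigr|\le b_\tau.
\end{equation}
Since $\tilde V^\star$ is bounded, telescoping shows that every policy $\pi$ satisfies
\[
 V^\pi_t(h_t)-\tilde V^\star(z_t)
 =\sum_{\tau\ge t}\gamma^{\tau-t}\,\EXP^\pi\bigl[R_\tau+\gamma\tilde V^\star(Z_{\tau+1})-\tilde V^\star(Z_\tau)\bigm|h_t\bigr].
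\]
We always have $\tilde Q^\star(Z_\tau,A_\tau)\le\tilde V^\star(Z_\tau)$, with equality under $\tilde\pi$. By \eqref{eq:residual}, the expectation indexed by $\tau$ is therefore at most $b_\tau$ for every $\pi$, and at least $-b_\tau$ for $\tilde\pi$. Hence
\[
 \tilde V^\star(z_t)-\eta_t\le V^{\tilde\pi}_t(h_t)\le V^\star_t(h_t)\le\tilde V^\star(z_t)+\eta_t.
\]
This proves the bound on $V^\star_t$ and the policy bound. Using the former at time $t+1$ together with \eqref{eq:residual}, we get $|Q^\star_t(h_t,a_t)-\tilde Q^\star(z_t,a_t)|\le b_t+\gamma\eta_{t+1}=\eta_t$.
\end{proof}

\begin{remark}
In the notation of \cite{SASM23}, $\eta_t=(1-\gamma)^{-1}[\bar\varepsilon_t+\gamma\bar\delta_t\rho_\F(\tilde V^\star)]$, so the constants agree. For RQL, take $(\tilde P,\tilde r)=(P_\xi,r_\xi)$ and let $\varepsilon_t,\delta_t$ be the suprema of the left sides in Definition~\ref{def:ais}. Then $\tilde Q^\star=Q^\star_\xi$, which gives \cite[Theorem 3]{SASM23}. By Theorem~\ref{thm:convergence}, almost surely the learned policy $\hat\pi_k$ satisfies the policy bound for all large $k$, even when there are ties.
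\end{remark}

\section{Conclusion}

With inverse visit-count learning rates, each entry of the RQL table is a running average of its targets. Replacing $\hat V_k$ by $V^\star_\xi$ in these targets gives an average that tends to $Q^\star_\xi$ by the strong law. The replacement changes the target at time $k$ by at most $\gamma\|\Delta_k\|$, and a limit superior completes the proof. The Markov property of the agent state is never needed, because the strong law is applied only to fixed functions of the underlying chain.

\appendix

\section{Proof of Proposition~\ref{prop:slln}}\label{app:slln}

The strong law for Markov chains is quoted without proof in \cite{SASM23}. We include a standard argument for completeness.

Let $K$ be the transition matrix. If a row vector $v$ satisfies $vK=v$, then $|v|\le|v|K$ entrywise. Both sides have the same sum, so they are equal. The nonnegative vectors $|v|\pm v$ are thus invariant, and hence multiples of $\mu$. So the left null space of $I-K$ is spanned by $\mu$, and the range of $I-K$ consists of all functions with $\mu$-mean zero.

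Subtracting a constant from $g$, assume that $\EXP_\mu[g(U_1,U_2)]=0$. Then there is a function $\phi$ with $\phi(u)-(K\phi)(u)=\sum_{u'}K(u,u')g(u,u')$ for all $u$. The variables
\[
 G_k=g(U_k,U_{k+1})+\phi(U_{k+1})-\phi(U_k)
\]
are bounded in absolute value by a constant $c$ and satisfy $\EXP[G_k\mid U_1,\dots,U_k]=0$. They are therefore orthogonal, and $B_t=\sum_{k\le t}G_k$ satisfies $\EXP[B_t^2]\le c^2t$. It follows that $\sum_m\EXP[(B_{m^2}/m^2)^2]<\infty$, so $B_{m^2}/m^2\to0$ a.s. For $m^2\le t<(m+1)^2$ we have $|B_t-B_{m^2}|\le2mc$, so $B_t/t\to0$ a.s. Finally, $\sum_{k\le t}g(U_k,U_{k+1})$ differs from $B_t$ by at most $2\|\phi\|$. \qed

\section{Limitations}

As in \cite{SASM23}, the convergence theorem concerns the tabular algorithm with a fixed representation and a fixed exploration policy. Our proof relies on \textbf{(A3)}, which gives all visits to a pair equal weight. It does not replace the analyses of more general learning rates in \cite{CSBD24,SGM24,VBB26}, and we make no claim about the rate of convergence.

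\end{document}
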